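# Communication Lower Bound in Convolution Accelerators with Split On-Chip Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Convolution accelerators commonly keep inputs, weights and partial sums in three dedicated buffers, whereas the known sharp communication bounds assume one pooled memory. This work determines how much a split memory is worth for direct convolution, under an arbitrary order of operations and with both reads and writes counted.

Let $S_1\ge S_2\ge S_3$ be the partial-sum capacity, half the input capacity and half the weight capacity, in sorted order. We prove that the three buffers are equivalent to a pooled memory of size

$$S_1+\Theta\!\left(\frac{S_2S_3}{S_1-S_2+\sqrt{S_2S_3}}\right).$$

This holds for large layers whose stride divides the kernel dimensions, and for large buffers in any fixed proportion. The constants hidden in $\Theta$ are absolute, and the underlying lower bound holds at all sizes.

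When the smallest buffer is negligible, the formula gives the exact leading constant of the traffic. The second buffer then brings nothing, even if $S_2=S_1$. Otherwise, dataflows that use all three buffers together beat every tiled loop nest that refills each buffer at a fixed loop level. When $S_1=S_2=S_3$, one such dataflow saves 17.5% of the traffic asymptotically.

## I. Introduction

Off-chip memory access accounts for much of the energy spent by convolutional neural network (CNN) accelerators, so designers want to know how little of it a given chip permits. Suppose that a layer has $G$ multiply-accumulate operations (MACs) and that each input lies in up to $R$ sliding windows. With $S$ words on chip, Chen, Han and Wang [1] obtained a lower bound of order $G/\sqrt{RS}$ and a dataflow whose traffic is about $2G/\sqrt{RS}$. The constant 2 is optimal when the stride divides the kernel dimensions [2].

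These results let any on-chip word hold any operand. Hardware often does not. The accelerator in [1], like DianNao [3], has separate stores for inputs, weights and partial sums (Psums). The authors of [1] add the three capacities and call the total the *effective on-chip memory*. They point out that their theory ignores the split, and they measure a loss of 3–4% from it in their design.

This raises a question: *what is the effective size of a memory that is split into three buffers?* The sum of the capacities is one candidate. The largest capacity is another, because an output-, weight- or input-stationary dataflow fills one buffer and merely streams through the other two. Neither candidate is correct in general. The contributions of this paper are as follows.

- We prove a lower bound for direct convolution with three arbitrary buffer capacities (Theorem 1). It improves the leading term of the pooled bound for every split. The improvement reaches a factor of $\sqrt3$ in a limit where the new bound is exact.
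- We show that the two smaller buffers act through their *product*. If either is negligible, the other cannot reduce the leading term of the traffic.
- We give two dataflows in which all three buffers cooperate. For large layers and buffers, with the stride dividing the kernel dimensions, they gain a constant fraction of the extra effective memory that the lower bound allows (Theorem 2).
- We show that tiled loop nests with a fixed refill level for each buffer gain none of it (Lemma 5).

Thus, in this asymptotic regime, searching over such loop nests is enough when one buffer is tiny, and it misses the optimum when all three are substantial. The exact constant in the extra term remains undetermined.

## II. Background

### A. Convolutional Layers

We use the notation of [1]. A layer has batch size $B$, $C_I$ input channels, $C_O$ output channels, $H_O\times W_O$ output planes, $H_K\times W_K$ kernels and stride $D$. Padding entries count as inputs. The numbers of outputs and MACs are

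$$N_O=BH_OW_OC_O,\qquad G=N_OH_KW_KC_I .$$

We assume that $D$ divides $H_K$ and $W_K$, which covers every unit-stride layer. An input then belongs to at most

$$R=H_KW_K/D^2$$

sliding windows. The lower bounds use only this property, so they also hold for other strides with $R=\lceil H_K/D\rceil\lceil W_K/D\rceil$. The case $R=1$ is matrix multiplication (MM).

Only direct convolution is considered. All $G$ products are formed, and they may be summed in any order.

### B. Related Work

Hong and Kung [4] introduced the red-blue pebble game and found the order of the communication cost of MM. Irony, Toledo and Tiskin [5] derived such bounds from the Loomis–Whitney inequality [6]. Smith et al. [7] obtained the sharp constant 2 by cutting an execution into segments of optimized length, and they analyzed the three stationary algorithms. Kwasniewski et al. [8] proved the same constant in the pebble game.

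For convolution, the order of the cost was established in [9] and [1]; see also [10]. The strongest earlier bound that we know for our setting is due to Chen, Demmel, Dinh, Haberle and Holtz [2]. For a pooled memory of $S$ words it reads

$$Q\ge \frac{2G}{\sqrt{RS}}-2S, \tag{1}$$

where $Q$ is the off-chip traffic. A split memory enters (1) only through its total size.

Mapping tools such as Timeloop [11] do model dedicated buffers, and Orojenesis [12] computes attainable data-movement limits. Both work within a space of tiled loop nests. We know of no earlier result that determines the leading constant for a split memory over all execution orders.

Several ingredients below have classical origins. Lemma 2 is a time-dependent form of the Cauchy–Schwarz proof of the Loomis–Whitney inequality, with a free segment length as in [7]. Lemma 4 uses the standard device of passing to a subgraph of large minimum degree. Postponing updates to data that is off chip is familiar from external-memory structures [13], and diagonal sweeps are familiar from loop skewing [14].

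### C. Preliminary: Split-Memory Model

The chip has three initially empty buffers. They hold at most $S_I$ inputs, $S_W$ weights and $S_O$ Psums. A MAC multiplies an on-chip input by an on-chip weight, and either adds the product to an on-chip Psum or starts a new one. Two on-chip Psums of the same output may be added. Words may be read from DRAM, written to DRAM or discarded. All outputs must end in DRAM, and $Q$ counts reads plus writes.

Each product occurs once in the final sum for its output. After deleting operations that do not contribute to the result, we may therefore assume three things:

- Each product is formed once.
- A Psum leaves the chip when it is written.
- A written Psum is read back exactly once, unless it is the finished output.

Let $Q^*$ be the least possible traffic. For a fixed kernel, stride and batch size, define the *effective capacity* $S_{\rm eff}$ by

$$\limsup_{H_O,W_O,C_I,C_O\to\infty}\frac{Q^*}{G}=\frac{2}{\sqrt{RS_{\rm eff}}}. \tag{2}$$

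It is the size that must be put into the pooled formula to obtain the true traffic.

A displaced Psum costs a write and a read, whereas a displaced input or weight costs only a read. The capacities must be weighted accordingly. Throughout,

$$S_1\ge S_2\ge S_3\quad\text{are the numbers}\quad S_O,\ \ S_I/2,\ \ S_W/2\quad\text{in sorted order.}$$

We define

$$\Delta=\frac{S_2S_3}{S_1-S_2+\sqrt{S_2S_3}}, \tag{3}$$

and we let $\Lambda$ be the larger root of

$$(\Lambda-S_1)(\Lambda-S_2)=\Lambda S_3 . \tag{4}$$

Both are homogeneous of degree one in the capacities, and $S_1<\Lambda<S_1+S_2+S_3$.

## III. Layer-Wise Lower Bound with Split Memory

We first reduce the problem to a form of MM in which the three operands play identical roles. We then bound the cost of that problem in two ways.

### A. Relation Between Convolutions and Symmetric MM

Consider matrices $\mathbf A,\mathbf B,\mathbf C$. The *term* $(i,k,j)$ involves the entries $A_{ik}$, $B_{kj}$ and $C_{ij}$. A *schedule* is a finite sequence of loads, evictions and executions of terms.

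Each load creates a *copy* of an entry, which is *alive* until its eviction. All copies are eventually evicted. Executing a term uses one live copy of each of its three entries, and no term is executed twice.

A schedule has capacities $(s_A,s_B,s_C)$ if at most $s_X$ copies from matrix $\mathbf X$ are alive at any time. We write $N$ for the number of executed terms, $l_A,l_B,l_C$ for the numbers of loads, and $l=l_A+l_B+l_C$. Two operations on schedules will be useful.

*Symmetry.* Permuting the three indices permutes the matrices, up to transposition. Any statement about schedules therefore holds under every assignment of the three roles.

*Replication.* Replace every value of $i$, $k$ and $j$ by $m_i$, $m_k$ and $m_j$ new values, respectively. Replace every event by the corresponding run of events. This multiplies $N$ by $m_im_km_j$. It multiplies the loads and capacities of $\mathbf A,\mathbf B,\mathbf C$ by $m_im_k$, $m_km_j$ and $m_im_j$, respectively.

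**Lemma 1.** *An execution of a layer with traffic $Q$ yields a schedule with capacities $4R\,(S_I/2,\ S_W/2,\ S_O)$, with $N=4RG$, and with $l\le 2R(Q+N_O)$.*

*Proof.* Let $l_I$ and $l_W$ count the reads of inputs and weights. A *stay* of an output is a maximal period during which it has a Psum on chip. Let $l_O$ count the stays.

Each stay ends with a write, and all but one of the writes of each output are read back. Hence

$$Q\ge l_I+l_W+2l_O-N_O . \tag{5}$$

Unfold the layer into an MM, as in [1]. The rows of $\mathbf A$ are the sliding windows, the columns of $\mathbf B$ are the kernels, and $\mathbf C$ holds the outputs. An input occupies at most $R$ positions of $\mathbf A$. Whenever it is read, create a copy for each of these positions, and evict those copies when it is discarded. Treat each stay as a copy of an entry of $\mathbf C$.

This gives a schedule with $G$ terms, capacities $(RS_I,S_W,S_O)$ and at most $(Rl_I,l_W,l_O)$ loads. Replicate it with $(m_i,m_k,m_j)=(2,1,2R)$. The capacities and $N$ become as stated, and $l\le2R(l_I+l_W+2l_O)$. Now apply (5). ∎

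### B. Theoretical Derivation

The first bound counts pairs of copies that are on chip at nearly the same time.

**Lemma 2.** *Every schedule satisfies*

$$N\le\sqrt{l_B\,(s_Cl_A+s_Al_C)}+\sqrt{s_B\,l_Al_C}. \tag{6}$$

*Proof.* Assume $N>0$ and put $P=s_Cl_A+s_Al_C$. Let $\mu$ be a positive integer. Cut the schedule into segments after every $\mu$-th load from $\mathbf A$, so that there are at most $l_A/\mu$ cuts.

Call an $\mathbf A$-copy and a $\mathbf C$-copy *close* if they both meet some segment. In the first segment that they share, at least one of them is loaded. Suppose that a segment contains $a\le\mu$ loads from $\mathbf A$ and $c$ loads from $\mathbf C$. It is then the first shared segment of at most $s_Ca+(s_A+\mu)c$ pairs. Summing over segments, there are at most $P+\mu l_C$ close pairs.

The cuts divide the $\mathbf B$-copies into at most $l_B+s_Bl_A/\mu$ pieces. Let $n_\beta$ be the number of terms that use piece $\beta$.

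Take an ordered pair of terms $(i,k,j)$ and $(i',k,j)$, possibly equal, that use the same piece. Map it to the $\mathbf A$-copy of the first term and the $\mathbf C$-copy of the second. These copies are close. Their entries $A_{ik}$ and $C_{i'j}$ determine both terms, and no term is executed twice, so the map is injective.

It follows that $\sum_\beta n_\beta^2\le P+\mu l_C$. By the Cauchy–Schwarz inequality,

$$N^2\le\left(l_B+\frac{s_Bl_A}{\mu}\right)(P+\mu l_C). \tag{7}$$

If $\mu$ is a positive rational, replicate all indices by a factor $m$ for which $m^2\mu$ is an integer. Applying (7) with $m^2\mu$ and dividing by $m^6$ gives (7) for $\mu$. By continuity, (7) holds for all real $\mu>0$. The choice $\mu=\sqrt{s_Bl_AP/(l_Bl_C)}$ gives (6). ∎

**Lemma 3.** *Let $\lambda$ be the larger root of $(\lambda-s_C)(\lambda-s_A)=\lambda s_B$. Every schedule satisfies $l\ge2N/\sqrt\lambda$.*

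*Proof.* We have $\lambda\ge\max(s_A,s_C)$. The arithmetic–geometric mean inequality gives

$$2\sqrt{\lambda l_B(s_Cl_A+s_Al_C)}\le\lambda l_B+s_Cl_A+s_Al_C,$$

$$2\sqrt{\lambda s_Bl_Al_C}\le(\lambda-s_C)l_A+(\lambda-s_A)l_C .$$

Adding these and using (6) gives $2\sqrt\lambda\,N\le\lambda l$. ∎

When both $s_A$ and $s_B$ are small, Lemma 3 leaves room for a gain of about $s_B$ over $s_C$. The next lemma reduces this to $O(s_As_B/s_C)$. The idea is that a gain requires terms whose $\mathbf A$- and $\mathbf B$-operands *both* wait on chip, and such terms are scarce.

**Lemma 4.** *If $s_A,s_B\le s_C/100$, every schedule satisfies*

$$l\ge\frac{2N}{\sqrt{s_C+303\,s_As_B/s_C}} .$$

*Proof.* Put $s=s_C$, $L=\sqrt s$ and $\sigma=(s_A+s_B)/s\le1/50$. Replicating all indices by 15 does not change the statement, so we may assume that $225$ divides $s$.

*Step 1: slices.* Cut the schedule into *epochs* after every $(s/9)$-th load from $\mathbf C$. At each epoch boundary, evict all live copies from $\mathbf A$ and $\mathbf B$ and load them again. We work with this modified schedule from now on. Its number of loads from $\mathbf A$ and $\mathbf B$ is

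$$l'\le l_A+l_B+9\sigma l_C\le l, \tag{8}$$

where $l_A,l_B,l_C,l$ still refer to the original schedule. Each $\mathbf A$- or $\mathbf B$-copy now lies within one epoch. At most $10s/9$ copies from $\mathbf C$ meet any epoch.

For each epoch and each index $k$, form a bipartite graph called a *slice*. Its vertices are that epoch's copies of entries in column $k$ of $\mathbf A$ and row $k$ of $\mathbf B$. Each executed term is an edge between the two copies that it uses. Different edges of a slice have different pairs $(i,j)$. The graph is therefore simple, its edges use distinct $\mathbf C$-copies, and it has at most $10s/9$ edges.

In each slice, choose an induced subgraph $H$, possibly empty, that maximizes $e(H)-Lv(H)/2$. Here $e$ and $v$ count edges and vertices. Call this maximum the *surplus* of the slice. Then

$$N\le\frac L2\,l'+\sum\text{surplus}. \tag{9}$$

Only graphs $H$ with positive surplus are considered below.

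*Step 2: the structure of $H$.* Every vertex has degree at least $L/2$, since otherwise deleting it would increase the surplus. Also, $Lv/2<e\le\min(v^2/4,\,10s/9)$, so

$$2L<v<20L/9 .$$

Consequently the surplus is less than $e-s$. The number of nonadjacent pairs with one vertex on each side is at most

$$\frac{v^2}4-\frac{Lv}2=\frac v4(v-2L)<\frac{10s}{81}<\frac s8 . \tag{10}$$

Let $t^+$ be the time of the last load of a vertex of $H$, and let $t^-$ be the time of the first eviction. The *core* of $H$ is $[t^-,t^+]$ if $t^-<t^+$, and is the single moment $t^+$ otherwise.

We claim that at least $L/4$ vertices of $H$ are alive at every moment of the core. At $t^+$, all neighbors of the last loaded vertex are alive. At $t^-$, all neighbors of the first evicted vertex are alive.

Now let $t^-<t<t^+$, and suppose that fewer than $L/4$ vertices are alive at $t$. Call a vertex *early* if it is evicted before $t$, and *late* if it is loaded after $t$. Both kinds exist, and no early vertex is adjacent to a late one.

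Every early vertex thus has more than $L/4$ early neighbors. Applying this twice shows that each side has more than $L/4$ early vertices. The same holds for late vertices. This produces more than $2(L/4)^2=s/8$ nonadjacent pairs, which contradicts (10) and proves the claim.

*Step 3: terms near a core.* Independently of the epochs, cut the schedule into *segments* after every $(s/25)$-th load from $\mathbf A$ or $\mathbf B$. There are at most $25l/s$ such cuts.

At most $(\sigma+1/25)s$ copies from $\mathbf A$ and $\mathbf B$ meet any segment. The graphs $H$ are vertex-disjoint, so by Step 2 a segment meets at most $4(\sigma+1/25)L$ cores.

For a given $H$, let $U$ be the union of the segments that meet its core. This is a time interval. Call an edge of $H$ *remote* if its $\mathbf C$-copy does not meet $U$. The number of other edges is at most $s$ plus the number of loads from $\mathbf C$ during $U$. Since the surplus is less than $e-s$, summing over $H$ gives

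$$\sum\text{surplus}\le4\left(\sigma+\tfrac1{25}\right)L\,l_C+N_{\rm rem}, \tag{11}$$

where $N_{\rm rem}$ is the total number of remote edges.

*Step 4: remote terms.* Assign each remote edge to a cut between segments, as follows.

- If its $\mathbf C$-copy is loaded after $U$, take the last cut before that load. This cut follows $t^+$ and precedes the execution of the term.
- If its $\mathbf C$-copy is evicted before $U$, take the first cut after that eviction. This cut follows the execution of the term and precedes $t^-$.

In either case, both endpoints of the edge are alive at the assigned cut.

Fix a cut. Let $a_k$ and $b_k$ count the live $\mathbf A$- and $\mathbf B$-copies with index $k$. Let $c$ count the $\mathbf C$-copies loaded in the following segment or evicted in the preceding one. The number of edges assigned to this cut is at most

$$\sum_k\min(a_kb_k,\,c)\le\sum_k\sqrt{a_kb_kc}\le\sqrt{s_As_Bc}.$$

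The values of $c$ over all cuts sum to at most $2l_C$. The Cauchy–Schwarz and mean inequalities now give

$$N_{\rm rem}\le\sqrt{\frac{50\,s_As_B\,l_C\,l}{s}}\le\frac L6\,l_C+75\,\frac{s_As_B}{s^2}\,L\,l. \tag{12}$$

Finally, combine (8), (9), (11) and (12). The terms $L\,l_C$ have total coefficient $\frac{17}2\sigma+\frac4{25}+\frac16<\frac12$. Writing $x=s_As_B/s^2\le10^{-4}$, we obtain

$$N\le\frac L2(1+150x)\,l .$$

The lemma follows because $(1+150x)^2\le1+303x$. ∎

Lemmas 1, 3 and 4 together give the main lower bound.

**Theorem 1.** *For all layer dimensions and all buffer capacities, every direct execution of a convolutional layer satisfies*

$$Q\ \ge\ \frac{2G}{\sqrt{R\,\min\{\Lambda,\ S_1+320\Delta\}}}-N_O . \tag{13}$$

*In particular, $S_{\rm eff}\le\min\{\Lambda,\ S_1+320\Delta\}$.*

*Proof.* Take the schedule from Lemma 1. By symmetry, relabel its matrices so that $(s_C,s_A,s_B)=4R(S_1,S_2,S_3)$. Lemma 3 gives

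$$2R(Q+N_O)\ge\frac{8RG}{\sqrt{4R\Lambda}},$$

which is the bound with $\Lambda$.

If $S_2\le S_1/100$, Lemma 4 gives the same bound with $S_1+303S_2S_3/S_1$ in place of $\Lambda$. This suffices, because $\sqrt{S_2S_3}\le S_2$ implies $\Delta\ge S_2S_3/S_1$.

If $S_2>S_1/100$, put $\delta=\Lambda-S_1$, $d=S_1-S_2$ and $g=\sqrt{S_2S_3}$. By (4),

$$\delta(\delta+d)=\Lambda S_3\le3S_1S_3\le300g^2 .$$

Hence $\delta d\le300g^2$ and $\delta g\le18g^2$. Adding these gives $\delta\le318\Delta$, so the bound with $\Lambda$ suffices. ∎

For layers with few input channels, a version without the term $-N_O$ can be preferable. In Lemma 1, use $Q\ge l_I+l_W+l_O$ and replicate by $(1,1,R)$ instead. Lemma 3 then gives

$$Q\ge\frac{2G}{\sqrt{R\Lambda'}}, \tag{14}$$

where $\Lambda'$ is computed by (4) from the sorted *unweighted* capacities. Since $\Lambda'<S_I+S_W+S_O$, this is strictly stronger than (1) for every layer and every split.

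## IV. Dataflows That Exploit Three Buffers

This section first shows that ordinary tiling stops at $S_1$. It then constructs dataflows that go beyond $S_1$ by a constant multiple of $\Delta$.

### A. Limit of Tiled Loop Nests

In the unfolded MM, a box of shape $u\times m\times z$ consists of $u$ sliding windows, $m$ columns of $\mathbf A$ and $z$ kernels. Call a dataflow *nested* if each operand has a box shape with the following properties.

- The MACs are partitioned into boxes of that shape, which are executed one at a time.
- The operand's buffer is filled with all of its words for a box when the box begins, and is emptied when the box ends.
- The three shapes form a chain under componentwise comparison.

This describes a tiled loop nest in which each buffer is refilled at its own fixed loop level.

**Lemma 5.** *Every nested dataflow has $Q\ge2G/\sqrt{RS_1}-N_O$.*

*Proof.* A box touches at least $um/R$ inputs, exactly $mz$ weights and exactly $uz$ outputs. Marking each shape with its operand, we get

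$$\frac{Q+N_O}{G}\ge\frac1{Rz_I}+\frac1{u_W}+\frac2{m_O}.$$

The operand with the largest shape must fit in its buffer. According to whether it is the Psums, the weights or the inputs, this gives

$$z_Iu_W\le S_O,\qquad z_Im_O\le S_W,\qquad\text{or}\qquad u_Wm_O\le RS_I .$$

Apply the mean inequality to the corresponding two summands. Their sum is at least $2/\sqrt{RS_O}$, $2/\sqrt{RS_W/2}$ or $2/\sqrt{RS_I/2}$, respectively. Each is at least $2/\sqrt{RS_1}$. ∎

### B. Mapping MM Schedules to Convolutions

Say that a positive triple $(s_A,s_B,s_C)$ *attains* $E$ if the following holds for every $\varepsilon>0$ and all sufficiently large scales $\tau$. Every MM with large enough dimensions has a schedule that executes all its terms, has capacities $\tau(s_A,s_B,s_C)$, and uses at most $(2+\varepsilon)/\sqrt{\tau E}$ loads per term. By symmetry, the order of the triple is irrelevant.

**Lemma 6.** *If $(S_I/2,S_W/2,S_O)$ attains $E$, then buffers of sizes $\tau(S_I,S_W,S_O)$ have $S_{\rm eff}\ge(1-o(1))\tau E$ as $\tau\to\infty$.*

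*Proof.* Fix an integer $m$, and put $z=RD^2m^2$ and $V=2Rz^2$. Group the output positions into square patches of side $RDm$. Group the input channels into sets of $2Rm^2$, and the output channels into sets of $z$. Use these three kinds of groups as the indices $i,k,j$ of an MM.

A weight block has $V$ words, and a Psum block has $V/2$ words. An input block, including its halo, has at most

$$(RD^2m+H_K)(RD^2m+W_K)\cdot2Rm^2=(1+O(1/m))V$$

words. A term of the block MM comprises $RzV=V^{3/2}\sqrt{R/2}$ MACs.

Run an MM schedule on these blocks, reading a Psum block when it is loaded and writing it when it is evicted. Every copy costs at most $(1+O(1/m))V$ transfers. Up to rounding and a factor $1-O(1/m)$, the buffers hold $(2\tau/V)(S_I/2,S_W/2,S_O)$ blocks. Incomplete groups have vanishing effect as the layer grows. The traffic per MAC is therefore at most

$$(1+O(1/m)+o(1))\cdot\frac{2}{\sqrt{2\tau E/V}}\cdot\frac{V}{V^{3/2}\sqrt{R/2}}
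=\frac{2+O(1/m)+o(1)}{\sqrt{R\tau E}} .$$

Let $\tau$ and then $m$ tend to infinity. ∎

In the next two subsections we normalize $s_C=1\ge s_A\ge s_B>0$. Block lengths are measured in units of $\sqrt\tau$, capacities in units of $\tau$, and loads per term in units of $1/\sqrt\tau$. Rounding and working space of $O(\sqrt\tau)$ entries are absorbed by shrinking all lengths by a factor $1-o(1)$.

### C. Deferred-Update Dataflow

The first dataflow works on a tile that is slightly larger than the largest buffer. The other two buffers save the operands of the part that does not fit.

**Lemma 7.** *The triple $(s_A,s_B,1)$ attains a value $E>1+s_As_B/10$.*

*Proof.* Process $\mathbf C$ in $n\times n$ tiles. In each tile, mark two disjoint $p\times q$ blocks $Z_0$ and $Z_1$. Divide the range of $k$ into phases of length $T$. During phase $r$, the whole tile is alive except for $Z_{r\bmod2}$. A phase has two parts.

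1. For each $k$ in the phase, load the $n$ entries of $\mathbf A$ and the $n$ entries of $\mathbf B$ that the tile needs. Execute all terms whose $\mathbf C$-entries are alive. Keep the $p+q$ operands needed by the absent block, and evict the other operands.
2. Evict the marked block that is present, and load the absent one. Execute its $pqT$ postponed terms, and evict the saved operands.

Apart from working space, the capacities needed for $\mathbf A,\mathbf B,\mathbf C$ are $pT$, $qT$ and $n^2-pq$. The initial load of a tile becomes negligible as the range of $k$ grows. The number of loads per term thus tends to

$$\frac2n+\frac{pq}{n^2T}. \tag{15}$$

Choose $T=2$, $p=s_A/2$ and $q=s_B/2$. Put $h=pq\le1/4$ and $n=\sqrt{1+h}$. The two blocks fit side by side, and the capacities are met. Expression (15) is at most $(2/n)(1+h/4)$, so the triple attains

$$E=\frac{1+h}{(1+h/4)^2}>1+\frac{2h}5=1+\frac{s_As_B}{10}.\qquad∎$$

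Taking $p=q=0$ instead gives the usual stationary dataflow, which attains $E=1$.

### D. Corner-Exchange Dataflow

When the two largest capacities are close, the third buffer can be used to greater effect. The second dataflow moves along a diagonal band of $\mathbf B$. The smallest buffer holds two corners of the band, where departing data meets arriving data one row at a time.

**Lemma 8.** *Let $\alpha,\gamma$ be positive integers, and let $n,\kappa,\nu>0$ satisfy*

$$\alpha n\kappa\le s_A,\qquad2\kappa\nu\le s_B,\qquad\gamma n\nu\le1 .$$

*Then $(s_A,s_B,1)$ attains the value $E$ defined by*

$$\frac2{\sqrt E}=\frac1n+\frac{1/\kappa+1/\nu}{\alpha+\gamma+1}. \tag{16}$$

*Proof.* Process the rows in groups $I$ of size $n$. Divide the range of $k$ into consecutive blocks $K_x$ of length $\kappa$, and the range of $j$ into consecutive blocks $J_y$ of length $\nu$. Blocks outside the ranges are empty.

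A *sweep* with offset $w$ has one step for each successive $x$, with $y=x+w$. Before a step, the live blocks are

$$\mathbf A[I,K_{x-\alpha}],\dots,\mathbf A[I,K_{x-1}]\quad\text{and}\quad\mathbf C[I,J_{y-\gamma}],\dots,\mathbf C[I,J_{y-1}].$$

The step has three parts.

1. Load the two corners $\mathbf B[K_{x-\alpha},J_y]$ and $\mathbf B[K_x,J_{y-\gamma}]$.
2. For each $i\in I$ in turn, load $\mathbf A[i,K_x]$ and $\mathbf C[i,J_y]$. Execute the terms of row $i$ for both corners. Then evict $\mathbf A[i,K_{x-\alpha}]$ and $\mathbf C[i,J_{y-\gamma}]$.
3. Evict the corners. Stream the blocks $\mathbf B[K_x,J_{y'}]$ for $y-\gamma<y'\le y$, and $\mathbf B[K_{x'},J_y]$ for $x-\alpha<x'<x$. Load one entry at a time and use it for all $n$ rows.

In part 2, only one row holds extra data at any moment. The stated capacities therefore suffice, apart from working space.

A sweep handles each block pair $(K_{x'},J_{y'})$ with $-\gamma\le y'-x'-w\le\alpha$ exactly once. Sweeps whose offsets are the multiples of $\alpha+\gamma+1$ thus execute every term exactly once.

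Each load from $\mathbf B$ serves $n$ terms. A complete step makes $n(\kappa+\nu)$ loads from $\mathbf A$ and $\mathbf C$, and executes $n\kappa\nu(\alpha+\gamma+1)$ terms. Each sweep has a bounded number of incomplete steps, whose share vanishes as the dimensions grow. This gives (16). ∎

For equal capacities, take $\alpha=\gamma=1$, $n=\sqrt2$ and $\kappa=\nu=1/\sqrt2$. The right side of (16) is then $7/(3\sqrt2)<1.65$, against 2 for a stationary dataflow. This gives $E=72/49$ and a saving of 17.5%.

### E. Summary

The two dataflows match the correction term in Theorem 1 up to an absolute constant.

**Theorem 2.** *Fix a kernel, a stride that divides its dimensions, and any positive proportion $S_I:S_W:S_O$. For all sufficiently large buffers in this proportion, the effective capacity for direct convolution satisfies*

$$S_1+\frac{\Delta}{30}\ \le\ S_{\rm eff}\ \le\ \min\{\Lambda,\ S_1+320\Delta\}. \tag{17}$$

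*Proof.* The upper bound is Theorem 1. For the lower bound, normalize $S_1=1$, and put $s_A=S_2$, $s_B=S_3$, $d=1-s_A$ and $g=\sqrt{s_As_B}$. Then $\Delta=g^2/(d+g)$. By Lemma 6, it suffices to attain some $E>1+\Delta/30$.

If $d+g\ge1/3$, then $\Delta\le3g^2$, and Lemma 7 provides such a value.

Suppose that $d+g<1/3$, so that $s_A>2/3$. Choose

$$\alpha=\left\lfloor\frac{s_A}{2(d+g)}\right\rfloor\ge1,\qquad\gamma=\left\lceil\frac{2s_A}{\alpha s_B}\right\rceil,$$

and set

$$E=\frac{\alpha+\gamma+1}{\gamma+\alpha/s_A}=1+\frac{1-\alpha d/s_A}{\gamma+\alpha/s_A}.$$

The numerator of the last fraction is at least $1/2$. To bound its denominator, note that $\alpha\ge s_A/(4(d+g))$ and $s_B\ge g^2$, so $\gamma\le8/\Delta+1$. Also, $\Delta\le d+g<1/3$ gives $1<1/(3\Delta)$ and $\alpha/s_A\le1/(2\Delta)$. The denominator is therefore less than $9/\Delta$, and $E>1+\Delta/18$.

Finally, take $n=\sqrt E$, $\kappa=s_A/(\alpha n)$ and $\nu=1/(\gamma n)$. The first and third conditions of Lemma 8 hold with equality. The second holds because $2\kappa\nu=2s_A/(\alpha\gamma E)\le s_B$. The right side of (16) equals $1/n+n/E=2/\sqrt E$, so $E$ is attained. ∎

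Under the assumptions of Theorem 2, three regimes stand out.

- **One negligible buffer.** Equation (4) gives $(\Lambda-S_1)^2\le\Lambda S_3$, and hence $\Lambda\le S_1+\sqrt{S_1S_3}+S_3$. Thus $S_{\rm eff}/S_1\to1$ as $S_3/S_1\to0$, whatever the value of $S_2$. The best stationary dataflow is then optimal, including its constant. For $S_I=2S_O$ and $S_W/S_O\to0$, the true traffic is $\sqrt3$ times the leading term of (1).
- **One dominant buffer.** If $S_2\le S_1/2$, the other two buffers add $\Theta(S_2S_3/S_1)$ to the effective capacity.
- **Two tied buffers.** If $S_1=S_2$, the third buffer adds $\Theta(\sqrt{S_1S_3})$. When it is a small enough fraction of the others, this is many times its own size.

For every fixed positive proportion we have $\Delta>0$. By Lemma 5, no nested dataflow is then asymptotically optimal.

## V. Numerical Results

Table I evaluates the formulas above in the limit of large layers and buffers. The entries are not hardware measurements. Traffic is normalized to $2G/\sqrt{RS_1}$, the cost of the best nested dataflow. Lower bounds are rounded down, and dataflow costs are rounded up.

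**Table I. Normalized off-chip traffic.**

| $S_I:S_W:S_O$ | Pooled bound (1) | Theorem 1 | Dataflow from Section IV |
|---|---|---|---|
| 4 : 1 : 128 | 0.981 | 0.998 | 1.000 (stationary) |
| 64 : 1 : 8 | 0.662 | 0.989 | 1.000 (stationary) |
| 200 : 1 : 100 | 0.576 | 0.965 | 0.988 (corner, $\alpha=\gamma=20$) |
| 1 : 1 : 1 | 0.577 | 0.765 | 0.985 (deferred) |
| 2 : 2 : 1 | 0.447 | 0.618 | 0.825 (corner, $\alpha=\gamma=1$) |

The first row is the split of the example design in [1], whose effective on-chip memory is counted there as 1024 inputs, 256 weights and 32768 Psums. For these capacities, $\Lambda<32899$. The 1280 words in the two small buffers therefore raise $S_{\rm eff}$ at most 131 above the Psum capacity. For this proportion, the output-stationary dataflow of [1] is asymptotically within 0.2% of the best execution order.

## VI. Conclusions

For direct convolution on large layers, with the stride dividing the kernel dimensions, a large split memory is worth its largest weighted buffer plus a correction of order $S_2S_3/(S_1-S_2+\sqrt{S_2S_3})$. Stationary dataflows reach the optimal leading constant as the smallest buffer becomes negligible. When all three buffers are substantial, they can cooperate in ways that nested dataflows cannot express.

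The constants $1/30$ and $320$ have not been optimized, and the exact correction remains open. For three equal weighted capacities, the results here place $S_{\rm eff}/S_1$ asymptotically between $72/49$ and $(3+\sqrt5)/2$.

## References

[1] X. Chen, Y. Han, and Y. Wang, "Communication lower bound in convolution accelerators," in *HPCA*, 2020. arXiv:1911.05662.

[2] A. Chen, J. Demmel, G. Dinh, M. Haberle, and O. Holtz, "Communication bounds for convolutional neural networks," in *PASC*, 2022. arXiv:2204.08279.

[3] T. Chen et al., "DianNao: A small-footprint high-throughput accelerator for ubiquitous machine-learning," in *ASPLOS*, 2014.

[4] J.-W. Hong and H. T. Kung, "I/O complexity: The red-blue pebble game," in *STOC*, 1981.

[5] D. Irony, S. Toledo, and A. Tiskin, "Communication lower bounds for distributed-memory matrix multiplication," *J. Parallel Distrib. Comput.*, vol. 64, no. 9, 2004.

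[6] L. H. Loomis and H. Whitney, "An inequality related to the isoperimetric inequality," *Bull. Amer. Math. Soc.*, vol. 55, 1949.

[7] T. M. Smith, B. Lowery, J. Langou, and R. A. van de Geijn, "A tight I/O lower bound for matrix multiplication," arXiv:1702.02017.

[8] G. Kwasniewski, M. Kabić, M. Besta, J. VandeVondele, R. Solcà, and T. Hoefler, "Red-blue pebbling revisited: Near optimal parallel matrix-matrix multiplication," in *SC*, 2019. arXiv:1908.09606.

[9] J. Demmel and G. Dinh, "Communication-optimal convolutional neural nets," arXiv:1802.06905.

[10] X. Zhang, J. Xiao, and G. Tan, "I/O lower bounds for auto-tuning of convolutions in CNNs," in *PPoPP*, 2021. arXiv:2012.15667.

[11] A. Parashar et al., "Timeloop: A systematic approach to DNN accelerator evaluation," in *ISPASS*, 2019.

[12] Q. Huang, P.-A. Tsai, J. S. Emer, and A. Parashar, "Mind the gap: Attainable data movement and operational intensity bounds for tensor algorithms," in *ISCA*, 2024.

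[13] L. Arge, "The buffer tree: A technique for designing batched external data structures," *Algorithmica*, vol. 37, 2003.

[14] M. E. Wolf and M. S. Lam, "A data locality optimizing algorithm," in *PLDI*, 1991.
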